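# Uniform priors on the number of clusters in a class of σ-stable Poisson–Kingman models: a large-sample threshold at σ = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract** The class $\mathcal Q$ of Favaro, Lomeli and Teh consists of the mixtures, over the tilting parameter, of normalized generalized Gamma processes with a fixed index $\sigma\in(0,1)$. We study how flat it can make the prior distribution of the number $K_n$ of clusters in a sample of size $n$. If $\sigma<1/2$ and $n$ is sufficiently large, we construct a mixing distribution, depending on $n$, under which $K_n$ is exactly uniform on $\{1,\dots,n\}$. Under the same conditions the $n$ probabilities can be put in any order, so that $\lceil n/2\rceil$ modes are attainable. If $\sigma=1/2$, exact uniformity is impossible for $n\ge3$, but the ratio of the largest to the smallest probability can be made to tend to one. If $\sigma>1/2$, this ratio stays bounded away from one as $n\to\infty$. For the two parameter Poisson–Dirichlet process with fixed $\sigma$ and arbitrary hyperpriors on $\theta$, the ratio can tend to one if and only if $\sigma=1/2$.

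**Keywords** Bayesian nonparametrics · Complete monotonicity · Generalized factorial coefficients · Normalized generalized Gamma process · Number of clusters · Saddle point method

## 1 Introduction

In the nonparametric mixture model of Lo (1984), each observation is generated from a kernel whose parameter is drawn from a discrete random probability measure. Ties among these parameters divide $n$ observations into $K_n$ clusters. The distribution of $K_n$ is thus the prior on the number of mixture components represented in the data, and it is often used to choose hyperparameters.

When little is known about $K_n$, a natural target is the uniform distribution on $\{1,\dots,n\}$. For the Dirichlet process, Dorazio (2009) selected the Gamma hyperprior that brings $K_n$ closest to this target in Kullback–Leibler divergence. Vicentini and Jermyn (2025) observed that the approximation is coarse and does not appear to improve with $n$. See also Murugiah and Sweeting (2012), Greve et al. (2020) and Zito et al. (2023) on the choice of hyperpriors and the laws of $K_n$ that they induce.

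The σ-stable Poisson–Kingman (PK) models of Pitman (2003) allow more control over $K_n$. They include the two parameter Poisson–Dirichlet (PD) process and the normalized generalized Gamma (GG) process. For the latter, Lijoi et al. (2007) showed that the tilting parameter $\tau$ governs the location of $K_n$, and that a larger $\sigma$ gives a flatter distribution. Favaro et al. (2015) gave $\tau$ an arbitrary distribution $F$ and called the resulting family the class $\mathcal Q$. The construction goes back to Proposition 21 of Pitman and Yor (1997) and was also studied by James (2013). Favaro et al. (2015) obtained a marginal sampler for the whole class. They noted that $F$ affects the partition only through $K_n$, and illustrated numerically, at $\sigma=1/2$, that $F$ can make $K_n$ multimodal or widely spread.

In this paper we ask how far these two effects can be taken. For fixed $\sigma<1/2$ and all sufficiently large $n$, both reach their absolute limits: $K_n$ can be exactly uniform, and it can have $\lceil n/2\rceil$ modes. At $\sigma=1/2$ the uniform law can be approached as $n\to\infty$, but it is not attained for any $n\ge3$. For $\sigma>1/2$ we prove an asymptotic lower bound, greater than one, on the ratio of the largest to the smallest probability. Thus, once $\tau$ is random, complete flatness requires a small $\sigma$ rather than a large one. We also show that, for fixed $\sigma\ne1/2$, no sequence of hyperpriors on the parameter $\theta$ of the PD process makes this ratio tend to one. To our knowledge, exact uniformity for all large $n$ has not previously been established for any σ-stable PK family.

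Exact uniformity is a moment problem for the reciprocals of the generalized factorial coefficients, with an additional shape constraint. We solve the moment equations by Mellin inversion, and most of the work lies in proving that the solution corresponds to a positive $F$. This combines a saddle point analysis with the theorem of Bosch and Simon (2016) on stable densities.

Section 2 recalls the class $\mathcal Q$. Section 3 states the results, and Section 4 constructs $F$. The remaining proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The class $\mathcal Q$

Let $f_\sigma$ be the density with Laplace transform $e^{-u^\sigma}$. The σ-stable PK model with parameter $h$ is obtained by changing the density of the total mass of a σ-stable completely random measure from $f_\sigma$ to $hf_\sigma$, and then normalizing. The base measure is assumed nonatomic.

**Definition 1** (Favaro et al. 2015) For a distribution $F$ on $[0,\infty)$, the prior $\mathcal Q_{\sigma,F}$ is the σ-stable PK model with $h(t)=\int e^{\tau^\sigma-\tau t}F(d\tau)$.

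The choice $F=\delta_\tau$ gives the normalized GG process, and $\tau=0$ gives the normalized σ-stable process.

### 2.2 The number of clusters

Write $(x)_j=x(x+1)\cdots(x+j-1)$, and let
$$\mathscr C(n,k;\sigma)=\frac{n!}{k!}\,[y^n]\{1-(1-y)^\sigma\}^k$$
be the generalized factorial coefficient. For $n\ge2$, formula (4) and Proposition 8 of Favaro et al. (2015) give $\Pr[K_n=k]=\int p_{n,k}(\tau)F(d\tau)$ under $\mathcal Q_{\sigma,F}$, where
$$p_{n,k}(\tau)=\frac{\mathscr C(n,k;\sigma)\,e^{\tau^\sigma}}{\sigma\Gamma(n)}\int_0^\infty x^{k-1}e^{-x}\big(1-\tau x^{-1/\sigma}\big)_+^{n-1}dx.\tag{1}$$

**Example 2** Under the PD process with parameters $\sigma$ and $\theta>-\sigma$,
$$\Pr[K_n=k\mid\theta]\propto\mathscr C(n,k;\sigma)\,\Gamma(k+\theta/\sigma)\tag{2}$$
as a function of $k$. For $\theta\ge0$ this process belongs to $\mathcal Q$, and hence so does every mixture over $\theta\ge0$.

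We also need the Mittag-Leffler density $g=g_\sigma$, defined by $f_\sigma(t)=\sigma t^{-1-\sigma}g(t^{-\sigma})$. It is positive on $[0,\infty)$, has finite exponential moments of every order, and extends to the entire function
$$g(\lambda)=\sum_{j\ge0}\frac{(-\lambda)^j}{j!\,\Gamma(1-\sigma-\sigma j)},\tag{3}$$
whose order is at most $1/(1-\sigma)$. See Pitman (2006) for background. Note that $g'(0)=-1/\Gamma(1-2\sigma)$ changes sign at $\sigma=1/2$.

## 3 Flat priors in the class $\mathcal Q$

### 3.1 The threshold

We measure flatness by
$$R_n=\frac{\max_{1\le k\le n}\Pr[K_n=k]}{\min_{1\le k\le n}\Pr[K_n=k]},$$
the largest prior odds between two values of $K_n$.

**Theorem 3** *Fix $\sigma\in(0,1)$ and consider the priors $\mathcal Q_{\sigma,F}$.*

*(i) If $\sigma<1/2$, there is $n_0(\sigma)$ such that for every $n\ge n_0(\sigma)$ some $F$, depending on $n$, gives*
$$\Pr[K_n=k]=\frac1n,\qquad k=1,\dots,n.$$

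*(ii) If $\sigma=1/2$ and $n\ge3$, no $F$ makes $K_n$ uniform. However, $\inf_FR_n\to1$ as $n\to\infty$.*

*(iii) If $\sigma>1/2$ and $n\ge2$, no $F$ makes $K_n$ uniform. Moreover,*
$$\liminf_{n\to\infty}\ \inf_FR_n\ \ge\ \max_{\lambda\ge0}\frac{g(\lambda)}{g(0)}>1.$$

Under the prior in (i), the posterior odds between any two values of $K_n$ equal the Bayes factor. The dependence of $F$ on $n$ is unavoidable, because $K_n/n\to0$ almost surely for fixed $F$. Our proof does not give an explicit $n_0(\sigma)$, and it does not cover the Dirichlet case $\sigma=0$.

Call $k$ a mode if its probability exceeds those of its neighbours in $\{1,\dots,n\}$. No distribution on this set has more than $\lceil n/2\rceil$ modes.

**Corollary 4** *Let $\sigma<1/2$ and $n\ge n_0(\sigma)$. Every distribution on $\{1,\dots,n\}$ in some neighbourhood of the uniform one, depending on $n$ and $\sigma$, is the law of $K_n$ for an $F$ supported on at most $n$ points of $(0,\infty)$. In particular, the probabilities $\Pr[K_n=k]$ can be put in any prescribed strict order, and $K_n$ can have $\lceil n/2\rceil$ modes.*

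### 3.2 Comparison with the two parameter PD process

**Theorem 5** *Fix $\sigma\in(0,1)$, and let $R_n^{\rm PD}$ be the infimum of $R_n$ over all mixtures of PD processes with respect to $\theta\in(-\sigma,\infty)$. If $\sigma=1/2$, then $R_n^{\rm PD}\to1$. If $\sigma\ne1/2$, then $\liminf_nR_n^{\rm PD}>1$.*

For $\sigma<1/2$ and large $n$, randomizing $\tau$ therefore achieves a degree of flatness that randomizing $\theta$ cannot approach.

## 4 Construction of the mixing distribution

Put $a=1/\sigma$. For a complex variable $\zeta$ we always write
$$w=1-\zeta,\qquad y=1-\zeta^a,$$
with principal branches. Let $\Lambda$ run along two rays from $\infty e^{-i\pi\sigma}$ through $0$ to $\infty e^{i\pi\sigma}$. For $\operatorname{Re}s<an$ define
$$A_n(s)=\frac1{2\pi i}\int_\Lambda w^{s-1}y^{-n}\,d\zeta,\qquad M_n(s)=\frac{\Gamma(s)}{A_n(s)}.$$
For an integer $1\le k<an$, close the contour around $\zeta=1$ and apply Lagrange inversion. This gives
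$$A_n(k)=[w^{n-k}](w/y)^n=\frac{\Gamma(k)}{\Gamma(n)}\mathscr C(n,k;\sigma).\tag{4}$$
Hence $M_n(k)=\Gamma(n)/\mathscr C(n,k;\sigma)$ for $k\le n$, and $A_n(n+1)=0$ when $n+1<an$.

**Proposition 6** *Let $\sigma<1/2$ and let $n$ be sufficiently large. Then $A_n(0)>0$, and $M_n$ is analytic and decays exponentially in the strip $0<\operatorname{Re}s<n+1$. The function*
$$H_n(x)=\frac{A_n(0)\,e^x}{2\pi i}\int_{1-i\infty}^{1+i\infty}M_n(s)\,x^{-s}ds\tag{5}$$
*is not constant, and $t\mapsto H_n(t^{-\sigma})$ is completely monotone on $(0,\infty)$.*

*Proof of Theorem 3(i).* By Bernstein's theorem, $H_n(t^{-\sigma})=\int_{[0,\infty)}e^{-\beta t}\varrho(d\beta)$ for a positive measure $\varrho$ that is not concentrated at $0$. If $\xi$ has the Gamma$(n,1)$ law, then $\mathbb E(1-u/\xi)_+^{n-1}=e^{-u}$ for $u\ge0$, an identity familiar from the theory of multiply monotone functions (Williamson 1956).

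Let $G$ be the image of $\varrho\otimes\mathrm{Gamma}(n,1)$ under $(\beta,\xi)\mapsto\beta/\xi$. Then
$$\int(1-\tau x^{-1/\sigma})_+^{n-1}G(d\tau)=H_n(x).$$
By (1), Tonelli's theorem, Mellin inversion and (4), for $k=1,\dots,n$,
$$\int p_{n,k}(\tau)e^{-\tau^\sigma}G(d\tau)=\frac{\mathscr C(n,k;\sigma)}{\sigma\Gamma(n)}A_n(0)M_n(k)=\frac{A_n(0)}\sigma .$$
Summing over $k$ shows that
$$F(d\tau)=\frac{\sigma}{nA_n(0)}\,e^{-\tau^\sigma}G(d\tau)\tag{6}$$
is a probability distribution. It makes $K_n$ uniform. ∎

*Proof of Corollary 4.* Let $\mathcal K$ be the convex hull of the vectors $(p_{n,k}(\tau))_{k\le n}$, $\tau>0$, in the hyperplane of vectors with sum one. Suppose that the uniform vector is not interior to $\mathcal K$. By separation and continuity, there is a nonzero vector $(c_k)$ with $\sum c_k=0$ and $\sum c_kp_{n,k}(\tau)\ge0$ for all $\tau\ge0$.

The last sum integrates to zero against (6), which charges every interval of $(0,\infty)$. It therefore vanishes identically. Multiply it by $e^{-\tau^\sigma}$ and differentiate $n$ times. By (1), we get $\sum c_k\mathscr C(n,k;\sigma)\tau^{\sigma k}\equiv0$, a contradiction. Carathéodory's theorem now bounds the number of atoms by $n$. ∎

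## Appendix

Put $b=(a-1)/2$. In A.1–A.4 we assume $\sigma<1/2$, that is $a>2$, unless stated otherwise. The positive constants $c,C$ may change from line to line and do not depend on $n$.

### A.1 The Mittag-Leffler density

Hankel's formula and (3) give, for every $\sigma\in(0,1)$,
$$\sigma g(\lambda)=\frac1{2\pi i}\int_\Lambda e^{u^a-\lambda u}du.\tag{7}$$

**Lemma 7** *(i) The function $g$ has no zeros in $\operatorname{Re}\lambda\ge0$.*

*(ii) For each $L$ there is $c>0$ such that $\operatorname{Im}\log\{g(0)/g(re^{i\pi\sigma})\}\ge cr$ for $0\le r\le L$, where the logarithm is continued from $r=0$.*

*Proof.* (i) We may take $\lambda\ne0$ and $0\le\arg\lambda\le\pi/2$. Set $u_*=(\sigma\lambda)^{1/(a-1)}$, $Z=u_*^a$ and $u=u_*v$. The exponent in (7) becomes $Z\{\phi(v)-a+1\}$, where $\phi(v)=v^a-av+a-1$.

The two steepest descent paths $v_\pm(p)$, $p\ge0$, start at $1$ and solve $\phi(v)=-p/Z$. On them
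$$\arg\phi\in\Big[\frac\pi2-\frac{\pi}{2(a-1)},\ \pi\Big].$$
For $p>0$ they therefore avoid the following three rays:

- the ray $[0,\infty)$, where $\phi\ge0$;
- the ray $\arg v=\pi/a$, where $\operatorname{Im}\phi<0$;
- the ray $\arg v=-2\pi/a$, where $\phi/|v|=\{|v|^{a-1}+(a-1)/|v|\}-ae^{-2\pi i/a}$.

On the third ray the term in braces is at least $a$, so $0<\arg\phi\le\pi/2-\pi/a$. This is below the displayed range because $a>2$.

The function $\phi$ has no other critical point between the last two rays. Hence both paths go to infinity, with $0<\arg v_+<\pi/a$ and $-2\pi/a<\arg v_-<0$. In the variable $u$ they stay in $|\arg u|<\pi$ and have asymptotic directions $\pm\pi\sigma$. Deforming $\Lambda$ to these paths and integrating by parts gives
$$\sigma g(\lambda)=\frac{u_*e^{-(a-1)Z}}{2\pi i}\int_0^\infty e^{-p}\{v_+(p)-v_-(p)\}\,dp.$$
The integral has positive imaginary part, which proves (i).

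(ii) Bosch and Simon (2016) proved that $f_\sigma$ is hyperbolically completely monotone if and only if $\sigma\le1/2$. By the canonical representation of such functions (Bondesson 1992, Chap. 5),
$$\frac{tf_\sigma'(t)}{f_\sigma(t)}=\beta_0-\beta_1t+\frac{\beta_2}t-\int\frac{t}{r+t}\,\nu_1(dr)+\int\frac{\nu_2(dr)}{1+rt},$$
with $\beta_0$ real, $\beta_1,\beta_2\ge0$ and positive measures $\nu_1,\nu_2$ on $[1,\infty)$. The right side has nonnegative imaginary part when $\operatorname{Im}t<0$. The left side equals $-1-\sigma-\sigma\lambda g'(\lambda)/g(\lambda)$ at $\lambda=t^{-\sigma}$.

Thus $\operatorname{Im}\{-\lambda g'(\lambda)/g(\lambda)\}\ge0$ for $0\le\arg\lambda\le\pi\sigma$, and the function in (ii) is nondecreasing in $r$. Its derivative at $0$ is $\sin(\pi\sigma)\Gamma(1-\sigma)/\Gamma(1-2\sigma)>0$. ∎

### A.2 The saddle point

With $\kappa=s/n$, the integrand of $A_n(s)$ is $e^{n\Phi_\kappa}/w$, where
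$$\Phi_\kappa(\zeta)=\kappa\log w-\log y,\qquad \Phi_\kappa'=\frac{m-\kappa}{w},\qquad m(\zeta)=\frac{a\zeta^{a-1}w}{y}.$$
Let
$$\mathcal S=\{\kappa\ne0:0\le\operatorname{Re}\kappa\le1\},\qquad\Sigma=\{0<\arg\zeta<2\pi\sigma\},\qquad\zeta_1=e^{2\pi i\sigma}.$$

**Lemma 8** *For $\kappa\in\mathcal S$ with $\operatorname{Im}\kappa>0$, the equation $m(\zeta)=\kappa$ has exactly one root $\zeta(\kappa)$ in $\Sigma$. This root is simple, and there is none on $\partial\Sigma$. The function $\zeta(\kappa)$ extends analytically to a neighbourhood of $\mathcal S$, maps $(0,1]$ onto itself, and satisfies*
$$\begin{aligned}\zeta&\sim(\sigma\kappa)^{1/(a-1)}&&(\kappa\to0),\\ w&\sim(1-\kappa)/b&&(\kappa\to1),\\ \zeta-\zeta_1&\sim(\zeta_1-1)/\kappa&&(\operatorname{Im}\kappa\to+\infty).\end{aligned}\tag{8}$$
*The extension and (8) are valid for all small $\kappa$ with $|\arg\kappa|\le3\pi/4$, and for all $\kappa$ with large imaginary part.*

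*Proof.* For $\zeta>0$ we have $1/m=\int_0^1\{1+u(1/\zeta-1)\}^{a-1}du$. So $m$ increases from $0$ to $a$ with $m'>0$, $m(1)=1$ and $m'(1)=b$. Also $m\to a$ at infinity. On the other side of $\Sigma$,
$$m(r\zeta_1)=\frac{ar^{a-1}(e^{-2\pi i\sigma}-r)}{1-r^a}.$$
For $r>1$ this has positive imaginary part, and its real part exceeds $m(r)>1$. For $r<1$ it has negative imaginary part.

Near $\zeta_1$ we have $m\sim(\zeta_1-1)/(\zeta-\zeta_1)$. A small indentation at $\zeta_1$ is thus mapped to a large arc, whose argument increases from about $\pi/2-\pi\sigma$ to about $3\pi/2-\pi\sigma$. The image of the indented boundary therefore winds once around $\kappa$, which proves the first assertions.

The local inverses of $m$ near $(0,1]$, $0$ and $\zeta_1$ send the relevant points of $\mathcal S\cap\{\operatorname{Im}\kappa>0\}$ into $\Sigma$. By uniqueness they agree with $\zeta(\kappa)$. Together with reflection in the real axis, they give the extension and (8). ∎

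**Lemma 9** *For $\kappa\in\mathcal S\setminus\{1\}$, the contour $\Lambda$ can be deformed, without crossing a singularity, into a contour with the following properties. It passes through $\zeta(\kappa)$ in the steepest descent direction, $\operatorname{Re}\Phi_\kappa$ is strictly smaller at all its other points, and its two ends are half-lines.*

*Proof.* Write $\kappa=\kappa_1+i\kappa_2$ and assume $\kappa_2\ge0$. Then
$$\operatorname{Re}\Phi_\kappa=\kappa_1\log|w|-\kappa_2\arg w-\log|y|.$$
For $\zeta_0\in[0,1)$, define the *lower path* from $\zeta_0$ as follows. It follows $|y|=y(\zeta_0)$ through the lower half-plane to the cut $(1,\infty)$, and then follows the lower bank of that cut.

On this path $\operatorname{Re}\Phi_\kappa\le\operatorname{Re}\Phi_\kappa(\zeta_0)$. Indeed, $\arg w\ge0$ throughout. The function $w=1-(1-y)^\sigma$ has positive Taylor coefficients in $y$, so $|w|$ is largest on the arc exactly at $\zeta_0$. On the cut, $|w|^{\kappa_1}/|y|$ decreases. If $\kappa$ is real, the lower path from $\zeta(\kappa)$ and its mirror image form the required contour.

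Now let $\kappa_2>0$. Four disjoint branches of a level curve of $\operatorname{Im}\Phi_\kappa$ leave $\zeta(\kappa)$, alternately ascending and descending for $\operatorname{Re}\Phi_\kappa$. There is no other critical point in $\overline\Sigma$. Moreover, $\operatorname{Im}\Phi_\kappa=\kappa_2\log|w|+O(1)$ in $\Sigma$, so the branches stay away from $1$ and $\infty$. Each branch therefore ends at a point of $\partial\Sigma$.

The outward normal derivative of $\operatorname{Re}\Phi_\kappa$ at $r>0$ is $-\kappa_2/(1-r)$. Hence only descending branches can end on $(0,1)$, and only ascending ones on $(1,\infty)$.

At $r\zeta_1$ the outward normal derivative is $\operatorname{Im}\{\kappa/(e^{-2\pi i\sigma}-r)\}$. The argument $\vartheta(r)$ of this quotient is increasing, with
$$\vartheta(0)=\arg\kappa+2\pi\sigma,\qquad\vartheta(1)=\arg\kappa+\frac\pi2+\pi\sigma,\qquad\vartheta(\infty)=\arg\kappa+\pi.$$
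So there is $r_0\ge0$ such that, for $r\notin\{0,1\}$, only ascending branches can end at $r\zeta_1$ if $r<r_0$, and only descending ones if $r>r_0$. At $\zeta_1$ itself, $\operatorname{Re}\Phi_\kappa=+\infty$.

If $r_0<1$, then $\vartheta(1)>\pi$, and hence $\pi/2<\vartheta<3\pi/2$ on $[0,1]$. In that case
$$\frac d{dr}\operatorname{Re}\Phi_\kappa(r\zeta_1)=-\operatorname{Re}\frac{\kappa}{e^{-2\pi i\sigma}-r}+\frac{ar^{a-1}}{1-r^a}>0,\qquad0<r<1.\tag{9}$$

Let $B_1$ be $[0,1)$, together with the segment $[0,\zeta_1)$ if $r_0<1$. Let $B_2=\{r\zeta_1:r>1,\ r\ge r_0\}$. Both descending branches end in $B_1\cup B_2$. If they ended on the same $B_j$, the ascending branch that they enclose would end on $B_j$ strictly between them. The normal derivatives exclude this on $B_2$ and on $(0,1)$, and (9) excludes it on $[0,\zeta_1)$. So one descending branch ends at some $\zeta'\in B_1$ and the other at some $\zeta''\in B_2$.

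From $\zeta'$, descend along the segment to $0$ if $\zeta'$ is not real, and then take the lower path. From $\zeta''$, take the half-line $w=t\,w(\zeta'')$, $t\ge1$. The function $|1-tw(\zeta'')|^a-1$ is convex in $t$, vanishes at $0$, and equals $|y(\zeta'')|$ at $1$. On the half-line, therefore, $|y|\ge t|y(\zeta'')|$ and
$$\operatorname{Re}\Phi_\kappa\le\operatorname{Re}\Phi_\kappa(\zeta'')+(\kappa_1-1)\log t.$$
The cone between this half-line and $\partial\Sigma$ lies in $\{|\zeta|>1,\ \operatorname{Im}\zeta>0\}$, while all zeros of $y$ lie on the unit circle. Hence no singularity has been crossed. ∎

Define $\log\chi(\kappa)=\log\kappa-\log w$, with $w$ evaluated at $\zeta(\kappa)$.

**Lemma 10** *There is a conformal map $\mu$ from $\{|\operatorname{Im}z|<\pi/2\}$ onto a bounded domain $\mathcal L\subset\{0<\operatorname{Re}\kappa<1\}$, with inverse $\log\chi$, such that:*

*(i) $\operatorname{Re}\mu'>0$. Also $\mu\sim\mu'\sim e^z$ as $\operatorname{Re}z\to-\infty$, and $1-\mu\sim\mu'\sim be^{-z}$ as $\operatorname{Re}z\to+\infty$.*

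*(ii) $0<\arg\zeta(\mu(z))<\pi\sigma$ when $\operatorname{Im}z>0$.*

*(iii) $\operatorname{Im}\log\chi(\kappa)\ge\pi/2$ when $\kappa\in\mathcal S\setminus\mathcal L$ and $\operatorname{Im}\kappa>0$.*

*Consequently $\operatorname{Im}\log\chi$, truncated to $[-\pi/2,\pi/2]$, is nondecreasing along every vertical line in $\mathcal S$.*

*Proof.* The map $q=\zeta^a/y$ sends $\{0<\arg\zeta<\pi\sigma\}$ onto the upper half-plane. In this variable,
$$m/w=aq^{1-\sigma}(1+q)^\sigma,\qquad m=m/w-aq.$$
The function $z=\log\{aq^{1-\sigma}(1+q)^\sigma\}$ is the Schwarz–Christoffel map of the upper half-plane onto the strip $0<\operatorname{Im}z<\pi$ with a horizontal slit at height $\pi(1-\sigma)$. By reflection, its inverse $q(z)$ is analytic for $|\operatorname{Im}z|<\pi(1-\sigma)$. This region contains the closed strip $|\operatorname{Im}z|\le\pi/2$. Put $\mu(z)=e^z-aq(z)$. Expanding at $q=0$ and $q=\infty$ gives the asymptotics in (i).

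On the line $\operatorname{Im}z=\pi/2$, let $\delta=\arg q-\arg(1+q)$. Then $\arg q=\pi/2+\sigma\delta$, and the sine rule gives $|q|=\cos((1-\sigma)\delta)/\sin\delta$. Thus $\delta$ determines $z$, and it decreases from $\pi/\{2(1-\sigma)\}$ to $0$ as $\operatorname{Re}z$ increases. Moreover,
$$\operatorname{Re}\mu=-a\operatorname{Re}q=\frac a2\Big\{1-\frac{\sin((1-2\sigma)\delta)}{\sin\delta}\Big\}.$$
Since $0<1-2\sigma<1$, the ratio of sines increases on $(0,\pi)$. Hence $\operatorname{Re}\mu'\ge0$ on both boundary lines, and the minimum principle gives $\operatorname{Re}\mu'>0$ between them.

It follows that $\mu$ is injective, that $0<\operatorname{Re}\mu<1$, and that $\operatorname{Im}\mu$ has the sign of $\operatorname{Im}z$. Uniqueness in Lemma 8 now gives (ii) and identifies the inverse of $\mu$ as $\log\chi$.

For (iii), note that $\operatorname{Im}\log\chi=\arg\kappa-\arg w>0$. Suppose that it is less than $\pi/2$, so that $\chi$ lies in the first quadrant. If $\arg\zeta<\pi\sigma$, the construction above puts $\kappa$ in $\mathcal L$, contrary to assumption. Otherwise $\delta=a\arg\zeta\in[\pi,2\pi)$. From $\kappa=\chi-aq$ and $\operatorname{Re}\kappa\le1$ we get $\operatorname{Re}q>-\sigma>-1/2$, so $|\zeta|<1$. Hence $0\le\arg y\le(\delta-\pi)/2$, and $\chi=a\zeta^{a-1}/y$ has an argument in
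$$[\pi/2+(1/2-\sigma)\delta,\ (1-\sigma)\delta]\subset(\pi/2,2\pi).$$
This is again a contradiction.

The last assertion follows from (iii), conjugate symmetry, and the inequality $\operatorname{Re}(\log\chi)'>0$ on $\mathcal L$. ∎

### A.3 Asymptotics of $A_n$

At integer arguments, part (i) below is the known local limit theorem for $K_n$ under the normalized σ-stable process; see Pitman (2006). We need estimates for complex arguments throughout a strip.

**Lemma 11** *As $n\to\infty$:*

*(i) $n^\sigma A_n(n^\sigma\lambda)\to\sigma g(\lambda)$ locally uniformly on $\mathbb C$. This holds for every $\sigma\in(0,1)$.*

*(ii) $\sigma^{-n}(bn)^{-\lambda}A_n(n-\lambda)\to1/\Gamma(1+\lambda)$ locally uniformly on $\mathbb C$.*

*(iii) Along every sequence with $-2\le\operatorname{Re}s\le n+2$, $|s|/n^\sigma\to\infty$ and $|n-s|\to\infty$,*
$$A_n(s)\sim\frac{w^sy^{-n}}{\sqrt{2\pi n\,w\,m'(\zeta)}},\qquad\zeta=\zeta(s/n),$$
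*where the square root is continued from its positive values at $0<s<n$.*

*Proof.* We use two bounds. On $\Lambda$, with $r=|\zeta|$, we have $|\log w|\le C\log(1+r)$, and so
$$|w^{s-1}y^{-n}|\le(1+r)^{C(|s|+1)}(1+r^a)^{-n}.\tag{10}$$
On the banks $w=-r<0$, the inequality $(1+r)^a-1\ge ar(1+br)$ gives
$$|w^{s-1}y^{-n}|\le\sigma^ne^{\pi|\operatorname{Im}s|}\,r^{-\operatorname{Re}(n-s)-1}(1+br)^{-n}.\tag{11}$$
Suppose that $\rho\to0$ and $|s|+1=O(n\rho^{a-1})$. Then, for a large fixed $R$, the right side of (10) is eventually at most $(1+r^a)^{-n/2}$ on $r\ge R\rho$.

For (i), substitute $\zeta=\rho u$ with $\rho=n^{-\sigma}$, and use this domination and (7). For (ii), fold $\Lambda$ onto a Hankel contour around the negative $w$-axis and substitute $w=u/(bn)$. Since $\log(w/y)=\log\sigma+bw+O(w^2)$, the claim follows from (11) and Hankel's formula.

For (iii), take $\operatorname{Im}s\ge0$. After passing to a subsequence, one of four cases occurs. We first obtain the formula up to sign.

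*Case 1: $\kappa\to\kappa_0\in\mathcal S\setminus\{1\}$.* Take the contour of Lemma 9 for $\kappa_0$, and adjust it near $\zeta(\kappa_0)$ so that it passes through $\zeta(\kappa)$. On this contour $\Phi_\kappa-\Phi_{\kappa_0}=o(1)\log w$, and $\operatorname{Re}\Phi_{\kappa_0}\le-(a-1)\log|\zeta|+C$ at infinity. The part outside a small neighbourhood of the saddle is therefore exponentially negligible. Laplace's method, with $\Phi_\kappa''=m'/w$ at the saddle, gives the formula.

*Case 2: $\kappa\to0$ and $\kappa/|\kappa|\to\lambda$.* Here $\operatorname{Re}\lambda\ge0$. Put $\rho=|\kappa|^{1/(a-1)}$ and $\zeta=\rho u$. Then $n\rho^a\to\infty$, and $\rho^{-a}\Phi_\kappa\to u^a-\lambda u$ locally uniformly.

Follow the descent paths in the proof of Lemma 7 up to $|u|=R$, then circular arcs to $\Lambda$, and then $\Lambda$. For large fixed $R$, the limiting phase has real part at most $-R^a/2$ on the arcs. By (10), the tails contribute $O(\rho\,e^{-n\rho^aR^a/8})$. Both parts are negligible, and Laplace's method applies with large parameter $n\rho^a$.

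*Case 3: $\kappa\to1$ and $(1-\kappa)/|1-\kappa|\to\lambda=e^{i\varphi}$.* Here $|\varphi|\le\pi/2$. Put $\rho=|1-\kappa|$ and $w=\rho u/b$. Then $n\rho\to\infty$, and up to an additive constant $\Phi_\kappa/\rho\to u-\lambda\log u$. We describe the contour for $\varphi\ge0$; the other case is its mirror image.

The real part of the limiting phase increases strictly along the lower bank from $-\infty$ to $-1$, and then along the unit circle up to the saddle $\lambda$. It decreases strictly, in the opposite valley, along the segment from $\lambda$ to $\lambda+3ie^{i\varphi/2}$, and then horizontally to the left. At $\operatorname{Re}u=-R$, drop to the upper bank and follow it to $-\infty$. For large fixed $R$, the vertical piece is negligible, and so are the tails by (11). After a local deformation at the saddle, Laplace's method applies with large parameter $n\rho$.

*Case 4: $\operatorname{Im}\kappa\to\infty$.* Fix $\beta$ with $2\pi\sigma<\beta<\min(4\pi\sigma,\pi)$. Replace the upper ray of $\Lambda$ by the path that goes from $0$ to the midpoint of the chord $[1,e^{i\beta}]$, and then along the line of that chord through $e^{i\beta}$ to infinity. Only the pole $\zeta_1$ is crossed. On the new contour $-\arg w\le(\pi-\beta)/2$, so its integral has modulus at most $C^ne^{(\pi-\beta)\operatorname{Im}s/2}$.

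Compute the residue on the circle $\zeta=\zeta_1+\{\zeta(\kappa)-\zeta_1\}u$, $|u|=1$. By (8),
$$\Phi_\kappa(\zeta)-\Phi_\kappa(\zeta(\kappa))\to u-1-\log u.$$
Laplace's method shows that the residue has the stated asymptotic form. Its modulus is at least $c^ne^{(\pi-2\pi\sigma)\operatorname{Im}s/2}$, so it dominates the other integral.

Finally, for large $L$ and $n$, the set $\{-2\le\operatorname{Re}s\le n+2,\ |s|\ge Ln^\sigma,\ |n-s|\ge L\}$ is simply connected. On it the ratio of the two sides of (iii) is continuous and close to $\pm1$. By (4) the ratio is positive at $s=\lfloor n/2\rfloor$, which fixes the sign. ∎

### A.4 Proof of Proposition 6

Fix $\pi\sigma<\gamma<\gamma'<\pi/2$, and let $|\arg x|\le\gamma$ throughout. We show that $H_n$ has no zeros in this sector, and that $\operatorname{Im}\log H_n\ge0$ on the ray $\arg x=\pi\sigma$. Complete monotonicity will follow from these two facts.

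**Step 1: poles and decay of $M_n$.** Consider the strip $-3/2\le\operatorname{Re}s\le n+3/2$. Every sequence of its points has a subsequence covered by one part of Lemma 11. By Lemma 7(i) and Hurwitz's theorem, for large $n$ the only zero of $A_n$ in the strip is the simple zero at $n+1$. Hence $M_n$ has only the simple poles $-1$, $0$ and $n+1$ there. Also $A_n(0)>0$, by Lemma 11(i).

Next, whenever $n$, $|s|$ and $|n-s|$ tend to infinity in this strip, we have $A_n'(s)/A_n(s)=\log w+o(1)$, with $w$ evaluated at $\zeta(s/n)$. If $|s|/n^\sigma\to\infty$, this follows from Lemma 11(iii), (8) and Cauchy's estimate on discs of radius $1/2$. If $|s|=O(n^\sigma)$, both sides tend to zero.

Combining this with $\Gamma'(s)/\Gamma(s)=\log s+o(1)$ gives
$$\frac{\partial}{\partial\operatorname{Im}s}\log|M_n(s)x^{-s}|=\arg x-\operatorname{Im}\log\chi(s/n)+o(1).\tag{12}$$
By (8), if $s/n\notin\mathcal S$ we may replace it in (12) by the nearest point of $\mathcal S$.

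Lemma 10(iii) now gives $|M_n(s)|\le C_ne^{-\gamma'|\operatorname{Im}s|}$ away from the poles, for each large $n$. Thus (5) defines an analytic function on $|\arg x|<\gamma'$ that is real on $(0,\infty)$, and the line of integration may be shifted.

**Step 2: the range $|x|\le Ln^\sigma$, for any fixed $L$.** Let $D(s)=A_n(0)/A_n(s)$ and
$$E(s)=D(s)-D(x)-D'(x)(s-x).$$
The inverse Mellin transforms of $\Gamma(s)$ and $s\Gamma(s)$ are $e^{-x}$ and $xe^{-x}$. Therefore
$$H_n(x)-D(x)=\frac{e^x}{2\pi i}\int_{1-i\infty}^{1+i\infty}\Gamma(s)x^{-s}E(s)\,ds.\tag{13}$$
Fix $L'>L/\cos\gamma'$, and let $B=\{\operatorname{Re}s\ge-3/2,\ |s|\le L'n^\sigma\}$. Lemmas 7(i) and 11(i) give $D^{(j)}=O(n^{-j\sigma})$ on $B$ for $j\le2$. Hence $E(s)=O(n^{-2\sigma}|s-x|^2)$ on $B$.

If $|x|\ge1$, integrate along $s=x+it$, $t\in\mathbb R$. Stirling's formula gives
$$\begin{aligned}|e^x\Gamma(s)x^{-s}|&\le C|x|^{-1/2}\exp\Big(-\int_0^t\{\arg(x+iu)-\arg x\}\,du\Big)\\&\le C|x|^{-1/2}e^{-c\min(t^2/|x|,\,|t|)}.\end{aligned}$$
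The part of (13) inside $B$ is thus $O(|x|n^{-2\sigma})$.

Outside $B$, the terms containing $D(x)$ and $D'(x)$ contribute $O(e^{-cn^\sigma})$ by the same bound. The term containing $D(s)$ is $O(e^{-cn^\sigma})$ at the two points where the line leaves $B$. At these points $|\operatorname{Im}\log\chi|=|\arg s|+o(1)>\gamma'$. By (12) and Lemma 10, this term then decays at a fixed exponential rate, so it also contributes $O(e^{-cn^\sigma})$.

If $|x|\le1$, shift the line to $\operatorname{Re}s=-3/2$. The residues contribute $e^x\{E(0)-xE(-1)\}=O(|x|n^{-2\sigma})$. The remaining integral is $O(|x|^{3/2}n^{-2\sigma})$, by the same splitting.

In both cases $H_n(x)=D(x)+O(|x|n^{-2\sigma})$. Put $\lambda=x/n^\sigma$. The analytic function $D(n^\sigma\lambda)g(\lambda)/g(0)$ equals $1$ at $0$, and it tends to $1$ uniformly near the half-disc $\{\operatorname{Re}\lambda\ge0,\ |\lambda|\le L\}$. Hence, uniformly,
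$$H_n(x)=\frac{g(0)}{g(\lambda)}\{1+o(|\lambda|)\}.$$
For large $n$, then, $H_n(0+)=1$ and $H_n$ has no zeros in this range. By Lemma 7(ii), $\operatorname{Im}\log H_n>0$ on the corresponding part of the ray $\arg x=\pi\sigma$. In particular, $H_n$ is not constant.

**Step 3: the range $|x|/n^\sigma\to\infty$, $|x|/n^2\to0$.** Put
$$z=\log(x/n),\qquad s_*=n\mu(z),\qquad d=n|\mu'(z)|.$$
By Lemma 10(i), $\operatorname{Re}\mu'(z)\ge c|\mu'(z)|$ and $d\asymp\min(|x|,n^2/|x|)\to\infty$. Likewise $\operatorname{Re}s_*/n^\sigma\to\infty$ and $n-\operatorname{Re}s_*\to\infty$.

By Koebe's theorem, for a small fixed $\varepsilon$ the disc $|s-s_*|\le2\varepsilon d$ lies in $n\mathcal L$, and $\log\chi(s/n)-z$ is bounded on it. On the disc of half that radius, Lemma 11(iii) and Stirling's formula give, uniformly,
$$M_n(s)x^{-s}\sim2\pi\,(wm'/\kappa)^{1/2}e^{\Psi(s)},\qquad\Psi(s)=s\log\frac{s}{xw}-s+n\log y.$$
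Here $\Psi'(s)=\log\chi(s/n)-z$. Thus $\Psi'(s_*)=0$ and $\Psi''(s_*)=1/\{n\mu'(z)\}$, and Cauchy's estimate gives $\Psi'''=O(d^{-2})$.

As functions of $z$, both $\mu'$ and $wm'/\kappa$ are zero-free. By (8) and Lemma 10(i), each is asymptotic at either end of the strip to a constant times an exponential. Their logarithmic derivatives are therefore bounded on $|\operatorname{Im}z|\le\gamma'$.

Integrate along $\operatorname{Re}s=\operatorname{Re}s_*$. After decreasing $\varepsilon$, Laplace's method applies on $|s-s_*|\le\varepsilon d$. At the upper and lower ends of this segment, the integrand is smaller than at $s_*$ by a factor $e^{-cd}$, and $\pm(\operatorname{Im}\log\chi-\arg x)\ge c$ respectively. By Lemma 10 these inequalities persist along the rest of the line. So (12) shows that the tails are negligible, and
$$H_n(x)\sim A_n(0)\{2\pi n\,\mu'(z)\,wm'/\kappa\}^{1/2}\,e^{x+\Psi(s_*)},\qquad\kappa=\mu(z).\tag{14}$$

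Since (14) holds along every sequence in this range, we can fix $L$ so that its relative error is at most $1/2$ on $Ln^\sigma/2\le|x|\le2n^2/L$, for all large $n$. In particular $H_n\ne0$ there.

The derivative of $x+\Psi(s_*)$ with respect to $x$ is $1-s_*/x=\zeta(\mu(z))$. On the ray $\arg x=\pi\sigma$, for $Ln^\sigma\le|x|\le n^2/L$, Cauchy's estimate therefore yields
$$xH_n'(x)/H_n(x)=x\zeta+O(1),$$
with a constant that does not grow with $L$.

By Lemma 10(ii), $\pi\sigma<\arg(x\zeta)<2\pi\sigma<\pi$. By (8) and Lemma 10(i), $|\zeta|\asymp\min\{|x/n|^{1/(a-1)},1\}$. Hence
$$\operatorname{Im}(x\zeta)\ge c|x\zeta|\ge cL^{a/(a-1)}$$
for large $n$. Taking $L$ large enough, we conclude that $\operatorname{Im}\log H_n$ increases along this part of the ray. We use this $L$ in Steps 2 and 4.

**Step 4: the range $|x|\ge n^2/(2L)$.** Put $u=bn^2/x$, which is bounded, and $s=n-\lambda$. Then
$$M_n(s)x^{-s}=\Gamma(n)(\sigma x)^{-n}G_n(\lambda)u^{-\lambda},$$
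where $G_n$ does not depend on $x$. By Lemma 11(ii), $G_n(\lambda)\to\Gamma(1+\lambda)$ locally uniformly away from the poles. By (12) and Lemma 10(iii), $|G_n(\lambda)|\le Ce^{-\gamma'|\operatorname{Im}\lambda|}$ on $\operatorname{Re}\lambda=-3/2$.

Shift the integral to this line. Compare it with the same integral for $\Gamma(1+\lambda)$, whose total value is $ue^{-u}$. The residues at $\lambda=-1$ differ by $o(|u|)$, and the line integrals differ by $o(|u|^{3/2})$. Therefore, uniformly,
$$H_n(x)=A_n(0)\Gamma(n)(\sigma x)^{-n}e^x\,u\,\{e^{-u}+o(1)\}.\tag{15}$$
So $H_n\ne0$ in this range. On the ray $\arg x=\pi\sigma$, for $|x|\ge n^2/L$, Cauchy's estimate gives
$$xH_n'(x)/H_n(x)=x-n-1+O(1),$$
which has positive imaginary part for large $n$.

**Step 5: conclusion.** Fix a large $n$. By Steps 2–4, $\ell(v)=\log H_n(v^\sigma)$ is analytic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $\ell(0+)=0$. Its imaginary part is nonnegative on the upper bank of the negative axis. By (15), $\ell(v)=O(|v|^\sigma)$ at infinity. The Phragmén–Lindelöf principle gives $\operatorname{Im}\ell\ge0$ in the upper half-plane.

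A function with these properties is a complete Bernstein function (Schilling et al. 2012, Theorem 6.2), so
$$\ell(v)=\beta v+\int_{(0,\infty)}\frac v{v+r}\,\nu(dr)$$
for some $\beta\ge0$ and some positive measure $\nu$. Thus $\ell(1/t)=\beta/t+\int(1+rt)^{-1}\nu(dr)$ is completely monotone, and so is its exponential $H_n(t^{-\sigma})$. ∎

### A.5 Proof of Theorem 3(ii) and (iii)

Let $\xi_k$ have the Gamma$(k,1)$ law. By (1) and (4),
$$p_{n,k}(0)=\frac{A_n(k)}\sigma,\qquad\frac{p_{n,k}(\tau)}{p_{n,k}(0)}=e^{\tau^\sigma}\,\mathbb E\big(1-\tau\xi_k^{-1/\sigma}\big)_+^{n-1}.$$
For $\tau>0$ the last expression is strictly increasing in $k$. Hence, for $2\le k\le n$,
$$\frac{\Pr[K_n=k]}{\Pr[K_n=1]}\ge\frac{A_n(k)}{A_n(1)},\tag{16}$$
with equality only if $F=\delta_0$. From the definition of $\mathscr C$,
$$\frac{A_n(2)}{A_n(1)}=1-\frac{(1-2\sigma)_{n-1}}{(1-\sigma)_{n-1}}.$$

If $\sigma>1/2$, this ratio exceeds one, so $K_n$ is not uniform. Taking $k=\lceil\lambda n^\sigma\rceil$ in (16) and using Lemma 11(i) gives the lower bound in (iii). The bound exceeds one because $g'(0)>0$.

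If $\sigma=1/2$, the ratio equals one, so uniformity forces $F=\delta_0$. But then $\Pr[K_n=n]=2^{1-n}<1/n$ for $n\ge3$.

It remains to approximate the uniform law at $\sigma=1/2$. Here (4) gives
$$\mathscr C(n,k;1/2)=\frac{2^{k-2n}\,\Gamma(2n-k)}{\Gamma(k)\Gamma(n-k+1)}.$$
For integers $p,r\ge0$, the function
$$H(x)=x^p\int_{-1}^1e^{xu}(1-u^2)^{n+p+r}du$$
has nonnegative Taylor coefficients. By (2), the numbers $\mathscr C(n,k;1/2)\int_0^\infty x^{k-1}e^{-x}H(x)\,dx$ are therefore proportional to the law of $K_n$ under a mixture of PD processes with $\theta\in\{0,\frac12,1,\dots\}$. Such a mixture belongs to $\mathcal Q$.

A Beta integral shows that these numbers are proportional to
$$\frac{4^{r+1}n^{r+2}(k)_p(n-k+1)_r}{(2n-k)_{p+2r+2}}=v^p(1-v^2)^r(1+v)^2+o(1),\qquad v=\frac k{2n-k}.$$
The error is uniform in $1\le k\le n$ for fixed $p$ and $r$.

Bernstein polynomials in the variable $v^2$ approximate $(1+v)^{-2}$ uniformly on $[0,1]$ by nonnegative combinations of the functions $v^p(1-v^2)^r$. For any $\varepsilon>0$, a corresponding mixture therefore has $R_n\le1+\varepsilon$ for all large $n$. ∎

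### A.6 Proof of Theorem 5

The case $\sigma=1/2$ was proved in A.5. Let $\sigma\ne1/2$, and suppose that $R_n\to1$ along a subsequence for some choice of hyperpriors.

Put $j=\lceil n^\sigma\rceil$, and let $\nu_n$ be the law of $\beta=\theta/\sigma$ given $K_n=j$. For $\lambda>1$ set
$$\psi_{n,\lambda}(\beta)=\prod_{i=j}^{\lceil\lambda j\rceil-1}(1+\beta/i).$$
By (2) and (4),
$$\frac{\Pr[K_n=\lceil\lambda j\rceil]}{\Pr[K_n=j]}=\frac{A_n(\lceil\lambda j\rceil)}{A_n(j)}\int\psi_{n,\lambda}\,d\nu_n.$$
Lemma 11(i) then gives $\int\psi_{n,\lambda}\,d\nu_n\to g(1)/g(\lambda)$.

The functions $\psi_{n,\lambda}$ and $\psi_{n,2\lambda}/\psi_{n,\lambda}$ increase in $\beta$. They converge, locally uniformly on $[-1,\infty)$, to $\lambda^\beta$ and $2^\beta$ respectively. Hence $(\nu_n)$ is tight and the functions $\psi_{n,\lambda}$ are uniformly integrable. A subsequential limit $\nu$ on $[-1,\infty)$ thus satisfies
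$$g(e^z)\int e^{\beta z}\nu(d\beta)=g(1)\tag{17}$$
for every $z>0$. The integral is an entire function of $z$, so (17) holds on all of $\mathbb C$.

If $\sigma<1/2$, (17) and $g(0)>0$ show that $g$ has no zeros. Its order is less than two, so Hadamard's theorem makes it the exponential of a linear function. This is impossible for a probability density on $(0,\infty)$ with finite exponential moments of every order.

If $\sigma>1/2$, let $z\to-\infty$ in (17). Since $g(0)>0$, we get $\nu([-1,0))=0$. Then (17) makes $g$ nonincreasing on $(0,\infty)$, which contradicts $g'(0)>0$. ∎
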